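\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\allowdisplaybreaks

\title{Minimax Dynamic Regret for Distributed Online Stochastic Optimization
Over Time-Varying Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that learn from data streams must follow a moving optimum using noisy
gradients and changing one-way links. For smooth, strongly convex objectives,
Shi, Yuan, Zhu and Wen bound the dynamic regret by the squared path length $P_T$
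of the minimizers, the variation of the local gradients, and a noise term that
is linear in the horizon $T$. We propose a block adaptive gradient tracking
method, TV-BAGT. When aggregation over the $n$ agents takes $m$ rounds, its
regret is at most an absolute constant times
\[
mL\Delta^2+m^2\kappa LP_T
+\Big(\frac{\sigma^2T}{n}\Big)^{2/3}\Big(\frac{P_T}{\mu}\Big)^{1/3}
+\frac{\sigma^2}{n\mu}\ln\Big(2+\frac{T}{\kappa m}\Big),
\]
where $\Delta$ is the initial error, $\sigma^2$ the noise variance and
$\kappa=L/\mu$ the condition number. The method knows neither $P_T$ nor $\Delta$,
and the domain, gradients and noise may all be unbounded. If only
column-stochastic mixing is used, one residual term is added, which decays
exponentially in $m$. A lower bound shows that, with $m$ equal to the network
diameter, all four terms are optimal up to absolute constants, even with many
gradient queries per round.
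\end{abstract}

\section{Introduction}

In distributed optimization, several agents minimize the average of their
private costs by exchanging messages with neighbors. In target tracking, sensing
and learning from streams, the costs change while the algorithm runs, and each
agent sees its own cost only through random samples.

Online optimization measures performance in such problems by regret
\cite{zinkevich}. Static regret compares the decisions with one fixed point.
Dynamic regret, studied here, compares them with the current minimizers $x_t^*$.
It can be small only if the steps $p_t=\|x_{t+1}^*-x_t^*\|$ are small, so bounds
are expressed through $\sum_tp_t$ or $P_T=\sum_tp_t^2$ \cite{zhang17}.

\begin{table}[t]
\centering\small
\caption{Comparison of guarantees for time-varying objectives}
\label{tab}
\begin{tabular}{llcl}
\toprule
Work & Network & NBG? & Term that grows with $T$\\
\midrule
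Shahrampour, Jadbabaie \cite{shahrampour} & undirected & no
 & $\sqrt{T(1+\sum p_t)}$\\
Cutler et al.\ \cite{cutler} & one agent & yes
 & $(\sigma^2T)^{2/3}(Tp^2/\mu)^{1/3}$, $p$ known\\
Wang et al.\ \cite{wang} & one agent & no
 & $(G^4T(\sum p_t)^2/\mu)^{1/3}\ln^{4/3}T$\\
Shi et al.\ \cite{shi} & directed, varying & yes
 & $C_{\alpha,\beta}\,\beta^2\sigma^2T$\\
This paper & directed, varying & yes
 & $(\sigma^2T/n)^{2/3}(P_T/\mu)^{1/3}$, $P_T$ unknown\\
\bottomrule
\end{tabular}

\smallskip
\parbox{0.93\textwidth}{\footnotesize\textbf{Note:} Only leading terms are
shown. NBG: gradients may be unbounded. $G$ is a gradient bound and $p$ a uniform
bound on the drift. The entry for \cite{cutler} is $T$ times their asymptotic
error.}
\end{table}

Dynamic regret in networks was bounded in \cite{shahrampour} under a bounded
gradient assumption. Gradient tracking gave bounds with no explicit dependence on
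$T$ when gradients are exact \cite{yzhang,sharma}. The work closest to ours is
that of Shi, Yuan, Zhu and Wen \cite{shi}, who treat stochastic gradients on
time-varying digraphs. Their method TV-HSGT has a step size $\alpha$ and a
momentum parameter $\beta$, and their main theorem has the form
\begin{equation}\label{old}
\text{regret}\le C_{\alpha,\beta}
\Big(1+\sum_t(p_t^2+q_t^2)+\beta^2\sigma^2T\Big).
\end{equation}
Here $q_t$ is the largest change of a local gradient over all of $\R^d$. The
constant depends on $\alpha$, $\beta$, the initial state, the condition number
and the mixing weights. A later bound for compressed communication also contains
the sum of the noise variances \cite{zhu}.

For any fixed parameters, \eqref{old} is linear in $T$, even on a static problem.
It shows no gain from having $n$ agents, and it charges for changes of the local
costs that leave the global cost untouched. A gain from $n$ is not automatic: for
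static problems it holds under time-varying doubly stochastic mixing
\cite{alghunaim}, but it can fail for Push-Pull on time-varying digraphs
\cite{fwang}. For one agent, Cutler et al.\ \cite{cutler} obtain the
noise--drift exponents in Table~\ref{tab} with step sizes tuned to a known
uniform drift bound. Their bounds on function values also restrict the gradient
drift. The methods of \cite{baby,wang} adapt to the path length, and they cover
nonsmooth losses and the finer measure $\sum p_t$, which we do not. However, they
need bounded gradients, scale with $G$ instead of $\sigma$, and lose logarithmic
factors. Single-agent lower bounds appear in \cite{besbes,madden}.

This work determines the optimal regret for the problem of \cite{shi} in terms of
$P_T$. The contributions are as follows.
\begin{enumerate}
\item We propose TV-BAGT and prove the bound stated in the abstract for every
agent (Theorem~\ref{thm:upper}). The noise enters through $\sigma^2/n$. With
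exact aggregation, gradient variation disappears. With the column-stochastic
weights of \cite{shi}, its coefficient can be made $T^{-r}$, for any fixed $r$,
using blocks of length $O(\ln T)$.
\item The method adapts to unknown drift at the cost of an absolute constant,
under finite variance alone. The main new tool is a rule for combining step sizes
that keeps the optimal dependence on $\kappa$ with unbounded gradients
(Lemma~\ref{lem:weights}). If $\sigma$ and $T$ are also unknown, only the
logarithmic term changes.
\item We prove a matching lower bound for all randomized algorithms
(Theorem~\ref{thm:lower}). It shows in particular that, in a network, additional
local gradient queries cannot remove the factor $\kappa$ from the drift term.
\end{enumerate}

Section~\ref{sec:problem} states the problem, Section~\ref{sec:alg} the
algorithm, and Section~\ref{sec:analysis} the analysis. Section~\ref{sec:ex}
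works out two examples and Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:problem}

Agents $\mathcal V=\{1,\dots,n\}$, $n\ge2$, communicate over digraphs
$\mathcal G_t=(\mathcal V,\mathcal E_t)$. At time $t\ge1$ they face the problem
\[
\min_{x\in\R^d}f_t(x):=\frac1n\sum_{i=1}^nf_{i,t}(x),\qquad
f_{i,t}(x)=\E\,\hat f_{i,t}(x;\xi_{i,t}).
\]
The functions and graphs are fixed in advance. In round $t$, agent $i$ chooses
$x_{i,t}$, then draws one sample $\xi_{i,t}$ and evaluates a stochastic gradient,
and then sends a message to its out-neighbors.

\begin{definition}[Dynamic Regret]
With $x_t^*=\arg\min f_t$, let
\[
R_T:=\max_{i\in\mathcal V}\ \E\sum_{t=1}^T\big(f_t(x_{i,t})-f_t(x_t^*)\big).
\]
\end{definition}

Shi et al.\ evaluate $f_t$ at a weighted average of the decisions. In our method
all agents make the same decision, so the two definitions agree.

The agents start from a common point $x_0$. Put $g^*_{i,t}=\nabla f_{i,t}(x_t^*)$
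for $t\ge1$ and $g^*_{i,t}=0$ for $t\le0$, and define
\[
\Delta=\|x_0-x_1^*\|,\qquad P_T=\sum_{t=1}^{T-1}p_t^2,\qquad
Q_T=\frac1n\sum_{i=1}^n\sum_{t=1}^T\|g^*_{i,t}-g^*_{i,t-1}\|^2 .
\]
The measure $q_t=\sup_{i,x}\|\nabla f_{i,t+1}(x)-\nabla f_{i,t}(x)\|$ of
\cite{shi} is infinite already for quadratics with changing Hessians. In
contrast, $Q_T$ is always finite, and under Assumption~\ref{a:smooth} below
\begin{equation}\label{Qq}
Q_T\le\max_i\|g^*_{i,1}\|^2+2\sum_{t<T}(q_t^2+L^2p_t^2).
\end{equation}

\begin{ass}\label{a:sc}
Each $f_t$ is $\mu$-strongly convex, with $\mu>0$.
\end{ass}
\begin{ass}\label{a:smooth}
Each $\nabla f_{i,t}$ is $L$-Lipschitz. We write $\kappa=L/\mu\ge1$.
\end{ass}
\begin{ass}\label{a:noise}
Let $\mathcal F_t$ be generated by the samples drawn before round $t$. For
$\mathcal F_t$-measurable $x$, and conditionally on $\mathcal F_t$, the errors
$\nabla\hat f_{i,t}(x;\xi_{i,t})-\nabla f_{i,t}(x)$ have mean zero, have second
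moment at most $\sigma^2$, and are uncorrelated across agents.
\end{ass}

The mean-square smoothness assumed in \cite{shi} is not needed. Uncorrelatedness
is used only for the factor $1/n$. Without it, the upper bounds hold with $n$
replaced by $1$ in the noise terms and in the parameter $\hat v$ of
Algorithm~\ref{alg}.

\section{Proposed Algorithms}\label{sec:alg}

The method has two parts. A learner turns gradient estimates into decisions, and
a communication scheme supplies the same estimates to all agents.

The learner runs for $K$ steps and has a parameter $\hat v\ge0$. Set
$\Lambda=100\kappa$ and $J=\lceil\log_2(1+K/\Lambda)\rceil$. For $j=0,\dots,J$,
let
\[
M_k^j=\min\Big\{\Lambda+\frac{k-1}8,\ 2^{J-j}\Lambda\Big\},\qquad
\gamma_k^j=\frac1{\Lambda+M_k^j}\le\frac1{2\Lambda},\qquad
\theta_k^j=1-\Lambda\gamma_k^j\in\Big[\frac12,1\Big).
\]
The learner keeps candidates $z_k^j\in\R^d$ and scores $S_k^j\in\R$, with
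$z_1^j=x_0$ and $S_1^j=0$. For $w$ in the probability simplex
$\mathcal W\subset\R^{J+1}$, define
\begin{gather}
z_k(w)=\sum_jw_jz_k^j,\qquad V_k(w)=\sum_jw_j\|z_k^j-z_k(w)\|^2,\notag\\
\Psi_k(w)=\sum_jw_jS_k^j+\sum_{l<k}V_l(w)+\Lambda V_k(w)
-\hat v\sum_j2^jw_j^2 .\label{Psi}
\end{gather}
On $\mathcal W$, $\Psi_k$ is a concave quadratic. Let $w_k$ be its maximizer of
least norm. The learner outputs $x_k=z_k(w_k)$, receives a vector $g_k$, sets
$a_k=x_k-g_k/\mu$, and updates
\begin{equation}\label{update}
\begin{aligned}
z_{k+1}^j&=(1-\gamma_k^j)z_k^j+\gamma_k^ja_k,\\
r_k^j&=\|a_k-x_k\|^2-(1-\gamma_k^j)\|a_k-z_k^j\|^2,\\
S_{k+1}^j&=S_k^j+\theta_k^jr_k^j-\gamma_k^j\|a_k-z_k^j\|^2 .
\end{aligned}
\end{equation}

Running a grid of step sizes on surrogate losses built from one gradient is an
idea from \cite{metagrad,ader}. The choice of $w_k$ is a form of
follow-the-leader \cite{hak} that, like the forecasters of \cite{vovk,azoury},
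uses the current candidates. What we add is the term $\Lambda V_k$ and the
corresponding correction of the scores. This term limits the sensitivity of the
weights to one large gradient. It vanishes at the vertices of $\mathcal W$, so it
costs nothing in a comparison with a single candidate.

Time is divided into blocks $I_k=\{(k-1)m+1,\dots,km\}$, as in distributed
mini-batching \cite{dekel}. Gradients collected in one block are aggregated
during the next. Two copies of the learner alternate, a standard way to absorb
such a delay \cite{weinberger}.

\begin{algorithm}[ht]
\caption{Block Adaptive Gradient Tracking over Time-Varying Digraphs (TV-BAGT)}
\label{alg}
\begin{algorithmic}[1]
\Require $x_0,\mu,L,T$, a block length $m$ and a noise estimate $\hat\sigma\ge0$.
\State Each agent creates an odd and an even learner, with
$K=\lceil T/(2m)\rceil$ and $\hat v=\hat\sigma^2/(nm\mu^2)$.
\For{$k=1,\dots,2K$, at each agent $i$ in parallel}
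\State Obtain $x_{(k)}$ from the learner with the parity of $k$, and play it
throughout $I_k$.
\State Form $G_{i,k}=\frac1m\sum_{t\in I_k}\nabla\hat f_{i,t}(x_{(k)};\xi_{i,t})$.
\State If $k\ge2$, use the rounds of $I_k$ to compute a common estimate $g_{k-1}$
of $\bar G_{k-1}=\frac1n\sum_jG_{j,k-1}$, and give it to the other learner.
\EndFor
\end{algorithmic}
\end{algorithm}

The last step relies on the following assumptions on the network.

\begin{ass}\label{a:graph}
Every $\mathcal G_t$ contains all self-loops. There is an integer $D$ such that,
for all $t,i,j$, some path from $j$ to $i$ has its successive edges in
$\mathcal E_t,\dots,\mathcal E_{t+D-1}$.
\end{ass}

If every $\mathcal G_t$ is strongly connected, as in \cite{shi}, one can take
$D=n-1$. For $C$-strongly connected sequences one can take $D=nC$.

\begin{ass}\label{a:B}
The matrices $B_t$ are column-stochastic, with $[B_t]_{ij}\ge b>0$ if
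$(j,i)\in\mathcal E_t$ and $[B_t]_{ij}=0$ otherwise.
\end{ass}

\emph{Exact aggregation} means $g_k=\bar G_k$. Under Assumption~\ref{a:graph} it
is achieved with $m=D$ by forwarding all the labelled vectors $G_{j,k}$. On a
known fixed digraph it is achieved with $m=2D$ and one vector per message, by
summing along an in-tree and broadcasting along an out-tree.

\emph{Push-sum aggregation} uses the weights $B_t$ and sends one vector and one
scalar per message. Fix $\varepsilon\in(0,1/4]$ and let $m=2\tau$, where $\tau$
is any integer such that all products $\Pi=B_{t+\tau-1}\cdots B_t$ satisfy
\begin{equation}\label{mix}
\Big|\frac{\Pi_{ij}}{\sum_l\Pi_{il}}-\frac1n\Big|\le\frac\varepsilon n
\qquad\text{for all }i,j.
\end{equation}
Let $\Pi_k$ be the product over the first half of $I_{k+1}$. In those rounds the
agents carry out the tracking update of \cite{kempe,nedic},
\begin{equation}\label{track}
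y_{i,k}=\sum_j[\Pi_k]_{ij}(y_{j,k-1}+G_{j,k}-G_{j,k-1}),\qquad
\pi_{i,k}=\sum_j[\Pi_k]_{ij}\pi_{j,k-1},
\end{equation}
from $y_{i,0}=G_{i,0}=0$ and $\pi_{i,0}=1$. In the second half, each agent
forwards the lexicographically largest ratio $y_{j,k}/\pi_{j,k}$ it has seen. By
\eqref{mix}, products of length $\tau$ are positive. Hence all agents end with the
same ratio, which is $g_k$.

In both cases all agents feed the same vectors to the same deterministic
learners, so their decisions coincide.

\section{Convergence Analysis}\label{sec:analysis}

We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$. All constants
$C,C_1,C_2,\dots$ in this section are absolute.

\subsection{Preliminary Lemmas}

The first three lemmas are known, and the fourth is a routine mixing estimate.

\begin{lemma}[\cite{nesterov}]\label{lem:basic}
If $F$ is $\mu$-strongly convex and $L$-smooth, with minimizer $x^*$ and minimum
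$F^*$, then $\frac\mu2\|x-x^*\|^2\le F(x)-F^*\le\frac L2\|x-x^*\|^2$ and
$\|\nabla F(x)\|^2\le2L(F(x)-F^*)$.
\end{lemma}

\begin{lemma}[\cite{hak}]\label{lem:det}
If $\Gamma\succeq\Gamma'\succ0$, then
$\operatorname{tr}(\Gamma^{-1}(\Gamma-\Gamma'))\le\ln\det\Gamma-\ln\det\Gamma'$.
\end{lemma}

\begin{lemma}[van Trees inequality \cite{gill}]\label{lem:vt}
Let $\vartheta$ have density $s^{-1}\cos^2(\pi\vartheta/(2s))$ on $[-s,s]$. Any
estimator based on observations $c_l\vartheta+\xi_l$, with fixed $c_l$ and
independent $\xi_l\sim N(0,\sigma^2)$, has mean square error at least
$(\sum_lc_l^2/\sigma^2+\pi^2/s^2)^{-1}$.
\end{lemma}

\begin{lemma}\label{lem:mix}
Under Assumptions~\ref{a:graph} and \ref{a:B}, condition \eqref{mix} holds with
$\tau=D\lceil b^{-D}\ln(b^{-D}/\varepsilon)\rceil$.
\end{lemma}

This value is a worst case. Any smaller $\tau$ that satisfies \eqref{mix} may be
used.

\subsection{Main Results}

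We first analyze one learner. Fix deterministic points $u_1,\dots,u_K$ and put
\[
U=\sum_{k<K}\|u_{k+1}-u_k\|^2,\qquad E_j=\sum_{k\le K}\|z_k^j-u_k\|^2,
\]
\[
\ell_k(u)=\|a_k-x_k\|^2-\|a_k-u\|^2
=\frac2\mu\langle g_k,x_k-u\rangle-\|x_k-u\|^2 .
\]
Expanding the convex combination in \eqref{update} gives, for every $u\in\R^d$,
\begin{equation}\label{identity}
\|z_{k+1}^j-u\|^2=(1-\gamma_k^j)\|z_k^j-u\|^2
+\gamma_k^j\big(r_k^j-\ell_k(u)\big).
\end{equation}
Lemmas~\ref{lem:cand} and \ref{lem:weights} hold for every input sequence
$(g_k)$. Lemmas~\ref{lem:mix} to \ref{lem:track} are proved in the appendix.

\begin{lemma}\label{lem:cand}
For each $j$,
\[
\sum_k\theta_k^j\ell_k(u_k)+\frac14E_j\le\sum_k\theta_k^jr_k^j
+\Lambda\|x_0-u_1\|^2+8\cdot4^{J-j}\Lambda^2U .
\]
\end{lemma}

\begin{lemma}\label{lem:weights}
Let $v>0$, $\hat v\in[0,v]$ and $\varrho=\min\{v/\hat v,2K^2\}$. There are numbers
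$\omega_k\in[0,1/\Lambda]$, each determined by $g_1,\dots,g_{k-1}$, such that
\[
S_{K+1}^j\le3\cdot2^jv+\sum_k\omega_k\frac{\|g_k\|^2}{\mu^2}\quad(0\le j\le J),
\qquad
\sum_k\omega_k\le\sum_{j=0}^J
\Big[\ln\varrho+\ln\Big(1+\frac{E_j}{2^jv}\Big)\Big].
\]
\end{lemma}

To analyze the network, we repeat the last local functions until round $2mK$.
This leaves $P_T$ and $Q_T$ unchanged. Let $R\ge R_T$ be the regret over the
extended horizon. By induction on the blocks, all iterates and gradient estimates
are square integrable, so $R<\infty$.

\begin{lemma}\label{lem:track}
Under Assumptions~\ref{a:sc}--\ref{a:B}, push-sum aggregation satisfies
\[
\sum_{k=1}^{2K}\E\|g_k-\bar G_k\|^2\le16\varepsilon^2
\Big(2mQ_T+\frac{16L^2}{\mu m}R+\frac{16K\sigma^2}m\Big).
\]
\end{lemma}

Lemma~\ref{lem:weights} bounds the cost of adaptation by the errors $E_j$, and
Lemma~\ref{lem:cand} bounds these errors in terms of that cost. Solving the
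coupled inequalities gives the following result.

\begin{proposition}\label{prop}
Let $F_1,\dots,F_K$ be deterministic, $\mu$-strongly convex and $L$-smooth, and
let $(\mathcal H_k)$ be a filtration. Suppose that
$g_k=\nabla F_k(x_k)+\zeta_k+\epsilon_k$ is square integrable and
$\mathcal H_{k+1}$-measurable, where $\E[\zeta_k\mid\mathcal H_k]=0$ and
$\E[\|\zeta_k\|^2\mid\mathcal H_k]\le\mu^2v$. Let $v,\hat v,\varrho$ be as in
Lemma~\ref{lem:weights}, and set
\[
\rho=\frac2\mu\sum_k\E[F_k(x_k)-F_k^*],\qquad
A=\frac2\mu\sum_k[F_k(u_k)-F_k^*],\qquad
\Xi=\frac1{\mu^2}\sum_k\E\|\epsilon_k\|^2 .
\]
Then
\[
\rho\le100\,\Xi+C\Big(A+\kappa\|x_0-u_1\|^2+\kappa^2U+(vK)^{2/3}U^{1/3}
+vJ(1+\ln\varrho)\Big).
\]
\end{proposition}

\begin{proof}
Let $X=\sum_k\E\|x_k-u_k\|^2$ and $\Omega=\E\sum_k\omega_k\le K/\Lambda$.
Lemma~\ref{lem:basic} gives
\[
X\le2(\rho+A),\qquad \mu^{-2}\sum_k\E\|\nabla F_k(x_k)\|^2\le\kappa\rho .
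\]
Fix $j$. By strong convexity,
\[
\ell_k(u_k)\ge\frac2\mu\big(F_k(x_k)-F_k(u_k)\big)
+\frac2\mu\langle\zeta_k+\epsilon_k,x_k-u_k\rangle .
\]
The weights $\theta_k^j\in[1/2,1)$ are deterministic and $x_k$ is
$\mathcal H_k$-measurable. Young's inequality for the term with $\epsilon_k$
therefore gives
\begin{equation}\label{p1}
\E\sum_k\theta_k^j\ell_k(u_k)\ge\frac\rho2-A-\frac X{16}-16\,\Xi .
\end{equation}

By \eqref{update},
$\sum_k\theta_k^jr_k^j=S_{K+1}^j+\sum_k\gamma_k^j\|a_k-z_k^j\|^2$. Also
\[
\|a_k-z_k^j\|^2\le3\big(\|g_k\|^2/\mu^2+\|x_k-u_k\|^2+\|z_k^j-u_k\|^2\big).
\]
Lemma~\ref{lem:weights} and $\gamma_k^j\le1/200$ yield
\begin{equation}\label{p2}
\E\sum_k\theta_k^jr_k^j\le3\cdot2^jv
+\E\sum_k(\omega_k+3\gamma_k^j)\frac{\|g_k\|^2}{\mu^2}
+\frac3{200}(X+\E E_j).
\end{equation}
The factor $\omega_k+3\gamma_k^j$ is $\mathcal H_k$-measurable and at most
$1/(40\kappa)$. Moreover,
\[
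\sum_k\gamma_k^j\le\frac K{2^{J-j}\Lambda}+\sum_{k=1}^K\frac8{\Lambda+k}
\le2^j+8J .
\]
Splitting $g_k$ into its three parts, we get
\begin{equation}\label{p3}
\E\sum_k(\omega_k+3\gamma_k^j)\frac{\|g_k\|^2}{\mu^2}
\le\frac3{40}(\rho+\Xi)+3v\big(\Omega+3\cdot2^j+24J\big).
\end{equation}

Insert \eqref{p1}--\eqref{p3} into Lemma~\ref{lem:cand}. On the left, $\rho$
retains the coefficient $\frac12-\frac18-\frac3{100}-\frac3{40}>\frac15$, and
$\E E_j$ retains $\frac14-\frac3{200}>\frac15$. Put
$Z=A+\Lambda\|x_0-u_1\|^2+vJ$ and $Y=4^J\Lambda^2U$. For some $C_1\ge1$ and all
$j$,
\begin{equation}\label{p4}
\rho+\E E_j\le85\,\Xi+C_1\big(Z+2^jv+4^{-j}Y+v\Omega\big).
\end{equation}

Next we bound $\Omega$. Apply Jensen's inequality to the second part of
Lemma~\ref{lem:weights}, and use \eqref{p4} for each $j$:
\[
\Omega\le(J+1)\ln\varrho+\sum_{j=0}^J
\ln\Big[C\Big(1+2^{-j}\Big(\frac{\Xi+Z}v+\Omega\Big)+8^{-j}\frac Yv\Big)\Big].
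\]
For $s,s'\ge0$ we have $\ln(1+s+s')\le3s^{1/3}+3s'^{1/3}$. Summing the two
geometric series gives
\[
\Omega\le C_2\Big[J(1+\ln\varrho)+\Big(\frac{\Xi+Z}v+\Omega\Big)^{1/3}
+\Big(\frac Yv\Big)^{1/3}\Big].
\]
Since $C_2s^{1/3}\le s/(2C_1)+C_3$ and $J\ge1$, it follows that
\begin{equation}\label{p5}
C_1v\Omega\le\Xi+Z+C\big(vJ(1+\ln\varrho)+v^{2/3}Y^{1/3}\big).
\end{equation}

Finally, take the smallest $j\le J$ with $8^jv\ge Y$, or $j=J$ if there is none.
For this index, $2^jv+4^{-j}Y\lesssim v+v^{2/3}Y^{1/3}+\Lambda^2U$. Since
$Y\le4(\Lambda+K)^2U$, we also have
$v^{2/3}Y^{1/3}\lesssim(vK)^{2/3}U^{1/3}+v+\Lambda^2U$. Substituting these bounds
and \eqref{p5} into \eqref{p4} proves the claim.
\end{proof}

To state the main theorem, define
\begin{equation}\label{B}
\mathcal B_\chi(m,\Delta,P)=mL\Delta^2+m^2\kappa LP
+\Big(\frac{\sigma^2T}n\Big)^{2/3}\Big(\frac P\mu\Big)^{1/3}
+\chi\,\frac{\sigma^2}{n\mu}\ln\Big(2+\frac T{\kappa m}\Big).
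\end{equation}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{a:sc}--\ref{a:graph} hold, and run Algorithm~\ref{alg} with
$\hat\sigma\in[0,\sigma]$. Set $\chi=1$ if $\hat\sigma=\sigma$, and
$\chi=1+\ln\min\{\sigma/\hat\sigma,T\}$ otherwise.
\begin{enumerate}
\item[(i)] With exact aggregation, $R_T\le C\,\mathcal B_\chi(m,\Delta,P_T)$.
\item[(ii)] With push-sum aggregation, under Assumption~\ref{a:B} and with
$\varepsilon\le1/(160\kappa)$,
\[
R_T\le C\,\mathcal B_\chi(m,\Delta,P_T)
+C\,\frac{\varepsilon^2}\mu\big(m^2Q_T+\sigma^2T\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Assume $\sigma>0$. The case $\sigma=0$ follows by letting $\sigma\downarrow0$ with
$\hat\sigma=0$. For block $k$, let $F_k=\frac1m\sum_{t\in I_k}f_t$ and
$u_k=x^*_{(k-1)m+1}$, and put
\[
\zeta_k=\bar G_k-\nabla F_k(x_{(k)}),\qquad\epsilon_k=g_k-\bar G_k .
\]
The point $x_{(k)}$ is known at the start of $I_k$. Given the past at that time,
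Assumption~\ref{a:noise} shows that $\zeta_k$ is centered with second moment at
most $\sigma^2/(nm)$. So Proposition~\ref{prop} applies to the odd blocks and to
the even blocks, with $v=\sigma^2/(nm\mu^2)$.

By Lemma~\ref{lem:basic} and the Cauchy--Schwarz inequality,
\begin{equation}\label{block}
\sum_k\sum_{t\in I_k}\big(f_t(u_k)-f_t(x_t^*)\big)\le\frac L2m^2P_T .
\end{equation}
We have $\frac1m\sum_{t\in I_k}f_t(x_t^*)\le F_k^*\le F_k(u_k)$. Hence
\eqref{block} gives $A\le\kappa mP_T$ for each learner, and
\[
R\le\frac{m\mu}2(\rho_{\rm odd}+\rho_{\rm even})+\frac L2m^2P_T .
\]
For each learner, $U\le2mP_T$, and the squared distance from $x_0$ to its first
comparator is at most $2\Delta^2+2mP_T$. Also $J\lesssim\ln(2+T/(\kappa m))$ and
$1+\ln\varrho\lesssim\chi$. Since $K\le T/m+1$,
\[
m\mu(vK)^{2/3}U^{1/3}\lesssim
\Big(\frac{\sigma^2T}n\Big)^{2/3}\Big(\frac{P_T}\mu\Big)^{1/3}
+\frac{\sigma^2}{n\mu}+\mu m^2P_T .
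\]
Proposition~\ref{prop} now yields
\[
R\le C\,\mathcal B_\chi(m,\Delta,P_T)
+\frac{50m}\mu\sum_{k=1}^{2K}\E\|\epsilon_k\|^2 .
\]
In case (i) the sum is zero. In case (ii), Lemma~\ref{lem:track} and $K\le T$
bound the last term by
\[
12800\,\varepsilon^2\kappa^2R+C\varepsilon^2(m^2Q_T+\sigma^2T)/\mu .
\]
The first part is at most $R/2$ and can be moved to the left.
\end{proof}

\begin{remark}
Theorem~\ref{thm:upper}(ii) implies a bound of the form \eqref{old} in the
communication model of \cite{shi}. Given $\beta\in(0,1)$, take
$\hat\sigma=\sigma$ and $\varepsilon=\min\{\beta,1/(160\kappa)\}$. By
Lemma~\ref{lem:mix} and Young's inequality,
\[
R_T=O\big(\beta^{-4}(1+P_T)+Q_T+\beta^2\sigma^2T\big),
\]
with a constant independent of $\beta$, and $Q_T$ is bounded by \eqref{Qq}.
Reducing $\varepsilon$ lengthens the blocks only logarithmically, so the linear
term can be removed, as Section~\ref{sec:ex} shows.
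\end{remark}

\begin{remark}
With $\hat\sigma=0$ the learner needs neither $\sigma$ nor $T$. Indeed, candidate
$0$ never reaches its cap, so increasing $J$ only adds copies of it. The function
$\Psi_k$ depends only on their total weight, and all its maximizers give the same
$x_k$ by \eqref{concave} below. Thus the decisions do not depend on $K$. The price
is the factor $\chi=1+\ln T$ in the last term of \eqref{B}.
\end{remark}

The lower bound covers a wider class of algorithms, which includes TV-HSGT and
TV-BAGT. Agents may share randomness, know all parameters, and send arbitrary
messages. After choosing $x_{i,t}$, agent $i$ may evaluate
$\nabla\hat f_{i,t}(\cdot\,;\xi_{i,t})$ at $N_q\ge1$ adaptively chosen points.

\begin{theorem}\label{thm:lower}
Consider a fixed digraph with an agent $o$ and a set $\mathcal S$ of at least
$n/2$ agents, each at distance at least $D\ge1$ from $o$. Let $P\ge0$ and
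\[
T\ge2\kappa D,\qquad\Delta^2\ge\frac{\sigma^2}{n\mu LD},\qquad
d\ge T+nN_q\kappa T^3 .
\]
For every algorithm there is an instance satisfying
Assumptions~\ref{a:sc}--\ref{a:noise}, with $\|x_0-x_1^*\|\le\Delta$ and
$P_T\le P$, on which $R_T\ge c\,\mathcal B_1(D,\Delta,P)$. Here $c>0$ is an
absolute constant.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Together, the two theorems identify the
minimax regret.

\begin{corollary}\label{cor}
Let $1\le D\le n-1$, $T\ge2\kappa D$, $\Delta^2\ge2\sigma^2/(n\mu LD)$ and
$d\ge T+nN_q\kappa T^3$. Over instances with $\|x_0-x_1^*\|\le\Delta$ and
$P_T\le P$, the minimax value of $R_T$ is $\mathcal B_1(D,\Delta,P)$ up to
absolute constants. This holds over the class of all digraph sequences satisfying
Assumption~\ref{a:graph}, and also on each connected undirected graph of diameter
$D$. TV-BAGT attains it without knowing $P$ or $\Delta$.
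\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}(i) with $m=D$ and $\hat\sigma=\sigma$.
For the lower bound, take any undirected graph on $n$ agents with diameter $D$,
and two agents at distance $D$. Every agent is at distance at least
$\lceil D/2\rceil$ from one of the two. So Theorem~\ref{thm:lower} applies to one
of them with $\lceil D/2\rceil$ in place of $D$, which reduces \eqref{B} by a
factor of at most $4$.
\end{proof}

\begin{remark}
For sequences of strongly connected graphs, the class considered in \cite{shi},
the minimax regret is thus of order $\mathcal B_1(n-1,\Delta,P)$. The hard
instances also have mean-square Lipschitz gradients and finite $q_t$. The large
dimension is needed only for the factor $\kappa$ in the second term. That factor
is present for every $N_q$, whereas a single agent with $O(\kappa)$ exact
gradients per round has regret $O(L\Delta^2+LP_T)$ \cite{zhang17}.
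\end{remark}

\section{Examples}\label{sec:ex}

The examples are analytical, and no simulations are reported. Both use push-sum
aggregation with $\hat\sigma=\sigma$ and
$\varepsilon=\min\{1/(160\kappa),1/(nT)\}$. Fix the network and
$\mu,L,\sigma,\Delta$. Then $m=O(\ln T)$, and Theorem~\ref{thm:upper}(ii) gives
\begin{equation}\label{ex}
R_T\le C\Big(\frac{\sigma^2T}n\Big)^{2/3}\Big(\frac{P_T}\mu\Big)^{1/3}
+O\Big(\ln T+\Big(P_T+\frac{Q_T}{T^2}\Big)\ln^2T\Big).
\end{equation}

\subsection{A Slowly Moving Optimum}
Let $\sigma>0$, $P_T=T^a$ with $0\le a<1$, and $Q_T=O(T^2)$. The first term of
\eqref{ex} dominates for large $T$. The regret is then
$O(n^{-2/3}T^{(2+a)/3})$, with a leading constant independent of the graphs, the
weights and $L$. This is the optimal rate of a central learner that sees all $n$
samples in every round.

\subsection{Changing Local Costs with a Fixed Optimum}
Let $f_{i,t}(x)=\frac\mu2\|x\|^2+(-1)^t\langle c_i,x\rangle$, where the $c_i$ are
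not all zero and $\sum_ic_i=0$. Then $q_t$ is a positive constant, so \eqref{old}
is linear in $T$ even without noise. Since $P_T=0$ and $Q_T=O(T)$, bound
\eqref{ex} is $O(\ln T)$.

\section{Conclusion}\label{sec:concl}

We have determined, up to absolute constants, the minimax dynamic regret of
smooth, strongly convex stochastic optimization over time-varying digraphs under
a squared path length budget. TV-BAGT attains it without knowing the drift. The
exact match uses exact aggregation. With push-sum, the leading stochastic term is
still optimal, but a mixing time replaces the diameter in the other terms. We do
not know whether the extra logarithm for unknown $\sigma$ and $T$ is necessary,
or how the drift term depends on $\kappa$ in small dimension.

\appendix

\section{Proof of Lemma \ref{lem:mix}}
A product of $D$ consecutive matrices $B_t$ is column-stochastic with all entries
at least $b^D$. It therefore contracts zero-sum vectors in the $\ell_1$ norm by a
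factor of at most $1-b^D$. In a product $\Pi$ of $rD$ matrices, two entries of
the same row thus differ by at most $(1-b^D)^r$, and all entries are at least
$b^D$. Hence $|n\Pi_{ij}/\sum_l\Pi_{il}-1|\le b^{-D}\exp(-rb^D)$, which is at most
$\varepsilon$ for $r=\lceil b^{-D}\ln(b^{-D}/\varepsilon)\rceil$.\qed

\section{Proof of Lemma \ref{lem:cand}}
We drop the index $j$. Multiply \eqref{identity} at $u=u_k$ by
$M_k=\theta_k/\gamma_k$, and use $\theta_k\ge1/2$:
\[
\theta_k\ell_k(u_k)\le\theta_kr_k+\big(M_k-\tfrac12\big)\|z_k-u_k\|^2
-M_k\|z_{k+1}-u_k\|^2 .
\]
For $k<K$, Young's inequality and $M_{k+1}\le M_k+\frac18$ give
\begin{align*}
M_k\|z_{k+1}-u_k\|^2
&\ge\big(M_k-\tfrac18\big)\|z_{k+1}-u_{k+1}\|^2-8M_k^2\|u_{k+1}-u_k\|^2\\
&\ge\big(M_{k+1}-\tfrac14\big)\|z_{k+1}-u_{k+1}\|^2-8M_k^2\|u_{k+1}-u_k\|^2 .
\end{align*}
Sum over $k$, and use $M_1=\Lambda$ and $M_k\le2^{J-j}\Lambda$.\qed

\section{Proof of Lemma \ref{lem:weights}}
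Fix $w\in\mathcal W$. A weighted mean minimizes the weighted sum of squared
distances. Hence \eqref{identity} at $u=z_k(w)$ gives
\[
V_{k+1}(w)\le\sum_jw_j\|z_{k+1}^j-z_k(w)\|^2
\le V_k(w)+\sum_jw_j\gamma_k^j\big(r_k^j-\ell_k(z_k(w))\big).
\]
The score update can be written as
$S_{k+1}^j-S_k^j=\ell_k(z_k^j)-\Lambda\gamma_k^jr_k^j$, and
$\sum_jw_j\ell_k(z_k^j)=\ell_k(z_k(w))-V_k(w)$. In the increment of \eqref{Psi}
the terms with $r_k^j$ therefore cancel, leaving
\begin{equation}\label{incr}
\Psi_{k+1}(w)-\Psi_k(w)\le\Big(\sum_jw_j\theta_k^j\Big)\ell_k(z_k(w))
\le\frac2\mu\|g_k\|\,\|z_k(w)-x_k\| .
\end{equation}

Let $\Phi_l$ be the matrix with columns $z_l^j-u_l$. On $\mathcal W$,
\[
V_l(w)=\sum_jw_j\|z_l^j-u_l\|^2-\|\Phi_lw\|^2,\qquad
z_k(w)-x_k=\Phi_k(w-w_k).
\]
So $\Psi_k(w)$ is a linear function of $w$ minus $w^\top H_k'w$, where
\[
H_k'=\hat v\operatorname{diag}(2^j)+\sum_{l<k}\Phi_l^\top\Phi_l
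+\Lambda\Phi_k^\top\Phi_k .
\]
First-order optimality of $w_k$ gives
\begin{equation}\label{concave}
\Psi_k(w)\le\Psi_k(w_k)-(w-w_k)^\top H_k'(w-w_k).
\end{equation}
Set $H_k=H_k'+(v/K)I$ and $\omega_k=\|\Phi_kH_k^{-1/2}\|_{\rm op}^2$. This number
is determined by $g_1,\dots,g_{k-1}$. It is at most $1/\Lambda$ because
$H_k\succeq\Lambda\Phi_k^\top\Phi_k$. Put $s=\|H_k^{1/2}(w-w_k)\|$. Since
$\|w-w_k\|^2\le2$, inequalities \eqref{incr} and \eqref{concave} imply
\[
\Psi_{k+1}(w)-\Psi_k(w_k)\le\frac{2v}K+\frac2\mu\|g_k\|\sqrt{\omega_k}\,s-s^2
\le\frac{2v}K+\omega_k\frac{\|g_k\|^2}{\mu^2}.
\]
Maximize over $w$ and sum over $k$. We have $\Psi_1\le0$, and at the $j$th vertex
$\Psi_{K+1}$ equals $S_{K+1}^j-2^j\hat v$. This proves the first inequality.

For the second, put $\lambda_j=2^j\hat v+v/K$ and
$\Gamma_k=\operatorname{diag}(\lambda_j)+\sum_{l\le k}\Phi_l^\top\Phi_l$. Then
$\Gamma_k\preceq H_k$, so
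$\omega_k\le\operatorname{tr}(\Gamma_k^{-1}(\Gamma_k-\Gamma_{k-1}))$.
Lemma~\ref{lem:det} and Hadamard's inequality give
\[
\sum_k\omega_k\le\ln\frac{\det\Gamma_K}{\det\Gamma_0}
\le\sum_j\ln\Big(1+\frac{E_j}{\lambda_j}\Big).
\]
Finally, $2^J\le2K$ implies $\lambda_j\ge2^jv/\varrho$, and $\varrho\ge1$.\qed

\section{Proof of Lemma \ref{lem:track}}
Column-stochasticity gives $\sum_iy_{i,k}=n\bar G_k$ and $\sum_i\pi_{i,k}=n$.
Define
\[
e_k=\max_i\|y_{i,k}/\pi_{i,k}-\bar G_k\|,\qquad
\delta_k^2=\frac1n\sum_i\|G_{i,k}-G_{i,k-1}\|^2 .
\]
Then $e_0=0$ and $\|g_k-\bar G_k\|\le e_k$. The vectors
\[
s_j=(y_{j,k-1}-\pi_{j,k-1}\bar G_{k-1})+(G_{j,k}-G_{j,k-1})
-\pi_{j,k-1}(\bar G_k-\bar G_{k-1})
\]
sum to zero and satisfy $\frac1n\sum_j\|s_j\|\le e_{k-1}+2\delta_k$. Let $W$ be
$\Pi_k$ with its rows scaled to sum to one. By \eqref{track},
\[
\frac{y_{i,k}}{\pi_{i,k}}-\bar G_k
=\frac{\sum_j(W_{ij}-1/n)s_j}{\sum_jW_{ij}\pi_{j,k-1}} .
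\]
So \eqref{mix} gives
$e_k\le\frac\varepsilon{1-\varepsilon}(e_{k-1}+2\delta_k)$. Taking $\ell_2$ norms
over $k$ and using $\varepsilon\le1/4$, we obtain
$\sum_ke_k^2\le16\varepsilon^2\sum_k\delta_k^2$.

Write $G_{i,k}=G^*_{i,k}+N_{i,k}$ with
$G^*_{i,k}=\frac1m\sum_{t\in I_k}g^*_{i,t}$, so that both parts vanish for $k=0$.
By the Cauchy--Schwarz inequality,
\[
\frac1n\sum_{i,k}\|G^*_{i,k}-G^*_{i,k-1}\|^2
\le\frac1{nm}\sum_{i,t}\|g^*_{i,t}-g^*_{i,t-m}\|^2\le mQ_T .
\]
By Assumptions~\ref{a:smooth} and \ref{a:noise} and Lemma~\ref{lem:basic},
\[
\sum_k\E\|N_{i,k}\|^2
\le\sum_k\Big(\frac{L^2}m\sum_{t\in I_k}\E\|x_{(k)}-x_t^*\|^2
+\frac{\sigma^2}m\Big)
\le\frac{2L^2}{\mu m}R+\frac{2K\sigma^2}m .
\]
The sum $\sum_k\E\delta_k^2$ is at most twice the first bound plus eight times
the second.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Take $x_0=0$. It suffices to bound the worst-case regret below by a constant
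times each term of \eqref{B}. Terms equal to zero need no argument. We use
throughout that what agent $o$ observes in round $t$ cannot affect decisions or
queries in $\mathcal S$ before round $t+D$. Let $\mathbf e$ be a fixed unit
vector.

\emph{Step 1: delay.} Let $\sigma=0$ in the oracle, and
\[
f_{i,t}(x)=\tfrac L2\|x\|^2
-\mathbf 1_{\{i=o\}}\,nL\vartheta_t\langle\mathbf e,x\rangle,
\qquad\text{so that }x_t^*=\vartheta_t\mathbf e .
\]
If $\vartheta_t=\pm\Delta$ with one fair sign, the first $D$ decisions in
$\mathcal S$ are independent of the sign. Their expected regret is at least
$DL\Delta^2/2$. If $\vartheta_t=\pm\min\{t-1,D\}\sqrt{P/D}$, then $P_T=P$ and the
first $D+1$ decisions are independent of the sign. This gives $D^2LP/6$, which
settles the second term when $\kappa<260$.

\emph{Step 2: the factor $\kappa$.} Let $\kappa\ge260$ and
$N=\lfloor\kappa/65\rfloor\ge4$, again with exact gradients. Randomly rotated hard
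functions \cite{woodworth}, their distribution among distant agents \cite{scaman},
and norm terms that make far queries useless \cite{diakonikolas} are known tools.
We combine them so that the agents in $\mathcal S$ can learn about the drift only
by querying in a direction that changes before they hear of it.

Let $\psi_1,\dots,\psi_{T+N}$ be a uniformly random orthonormal family. Put
$k(t)=\lceil t/D\rceil$ and $\nu=\sqrt{P/(NT)}$, and define
\[
x_1^*=0,\qquad x_{t+1}^*=x_t^*+\nu\sum_{j=k(t)}^{k(t)+N-1}\psi_j .
\]
Then $P_T\le P$ and $\|x_t^*\|^2\le NT^2\nu^2$. Fix $t\ge2$ and write $k=k(t)$.
The coefficients of $x_t^*$ in the family are deterministic. For $j\ge k$,
\begin{equation}\label{coef}
\langle x_t^*,\psi_j\rangle=\nu\,\#\{1\le t'<t:\ k(t')\ge j-N+1\},
\end{equation}
which is nonincreasing in $j$ and zero for $j\ge k+N$. Set
\[
s=\langle x_t^*,\psi_k\rangle\ge\nu,\qquad
u=\sum_{j>k}\langle x_t^*,\psi_j\rangle\psi_j,\qquad
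\eta=\psi_k-\frac u{4Ns},\qquad\delta=\frac1{8NT^2s}.
\]
Then $\|u\|^2\le Ns^2$, $\|\eta\|^2\le2$, $\langle\eta,x_t^*\rangle\ge3s/4$ and
$\delta\|x_t^*\|^2\le s/8$. Let $\varphi(0)=0$ and
$\varphi'(z)=16N\mu\min\{\max\{z,0\},s/4\}$, and define
\begin{gather*}
h_t(x)=\varphi\big(\langle\eta,x\rangle-s/4-\delta\|x\|^2\big),\qquad
c_t=\mu(x_t^*-u)+4N\mu s\,\psi_k,\\
f_{i,t}(x)=\frac\mu2(1+T^{-2})\|x\|^2
+\mathbf 1_{\{i\in\mathcal S\}}\frac n{|\mathcal S|}h_t(x)
-\mathbf 1_{\{i=o\}}\,n\langle c_t,x\rangle .
\end{gather*}
For $t=1$, take $h_1=0$ and $c_1=0$.

We check that this instance is admissible. The gradient of $h_t$ is locally
Lipschitz, and almost everywhere
\[
\nabla^2h_t=\varphi''\,(\eta-2\delta x)(\eta-2\delta x)^\top-2\delta\varphi'I .
\]
Where $\varphi''\ne0$ we have $\langle\eta,x\rangle\ge\delta\|x\|^2$, and hence
$\|\eta-2\delta x\|\le\|\eta\|$. Therefore
$-\mu T^{-2}I\preceq\nabla^2h_t\preceq32N\mu I$. So $f_t$ is $\mu$-strongly
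convex, and each $f_{i,t}$ is smooth with constant $(2+64N)\mu\le L$. At $x_t^*$
the argument of $\varphi$ is at least $s/4$, so
\[
\nabla h_t(x_t^*)=4N\mu s\,\psi_k-\mu u-\mu T^{-2}x_t^* .
\]
Thus $\nabla f_t(x_t^*)=0$, and $x_t^*$ is indeed the minimizer.

Since $s/4+\delta\|x\|^2\ge\sqrt{s\delta}\,\|x\|$, we have $\nabla h_t(x)=0$
whenever
\begin{equation}\label{cone}
\langle\eta,x\rangle\le\|x\|/(\sqrt{8N}\,T).
\end{equation}
Condition on the randomness of the algorithm, and consider an auxiliary run in
which every $h_t$ is replaced by zero. In this run the random family enters only
through $c_t$, which is seen by $o$ and depends only on
$\psi_1,\dots,\psi_{k(t)}$. A query $x$ made in $\mathcal S$ in round $t$ is
therefore a function of $\psi_1,\dots,\psi_{k-1}$. Given these vectors, $\eta$ is
uniform on a sphere in their orthogonal complement. By Chebyshev's inequality,
\eqref{cone} fails with probability at most $16NT^2/(d-T)$. There are at most
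$nN_qT$ queries, so all of them satisfy \eqref{cone} with probability at least
$3/4$. On that event the auxiliary and real runs coincide, by induction over the
queries.

In the auxiliary run, every decision $x_{i,t}$ is a function of
$\psi_1,\dots,\psi_k$. Given these vectors, $u$ is symmetric, so
$\langle x_{i,t},u\rangle\le0$ with probability at least $1/2$. In that case
$\|x_{i,t}-x_t^*\|\ge\|u\|$, because $\langle x_t^*,u\rangle=\|u\|^2$. Hence, in
the real run,
\[
\E[f_t(x_{i,t})-f_t(x_t^*)]\ge\frac14\cdot\frac\mu2\|u\|^2 .
\]
At least $T/2$ rounds have $k\ge N$. For these, \eqref{coef} gives
\[
\|u\|^2\ge\nu^2D^2\sum_{l=1}^{N-2}l^2\ge\frac{\nu^2D^2N^3}{24}.
\]
The regret averaged over the family is thus at least $\mu N^2D^2P/384$, and some
fixed family attains this value. As $N\ge\kappa/130$, the second term follows.

\emph{Step 3: the logarithmic term.} Let
\[
\hat f_{i,t}(x;\xi)=\tfrac\mu2\|x-\vartheta_t\mathbf e\|^2
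-\xi\langle\mathbf e,x\rangle,
\]
with independent $\xi_{i,t}\sim N(0,\sigma^2)$. All the queries of agent $i$ in
round $t$ reveal only $\mu\vartheta_t+\xi_{i,t}$. Put $v_0=\sigma^2/(n\mu^2)$.
Take $\vartheta_t\equiv\vartheta$ with the prior of Lemma~\ref{lem:vt} on
$[-\Delta,\Delta]$. Since $v_0/\Delta^2\le\kappa D$, the regret is at least
\[
\frac\mu2\sum_{t=1}^T\frac{v_0}{t-1+\pi^2\kappa D}
\ge\frac{\mu v_0}2\ln\Big(1+\frac T{\pi^2\kappa D}\Big).
\]
This gives the fourth term, because $T\ge2\kappa D$.

\emph{Step 4: noise and drift.} Put $p=\sqrt{P/T}$ and $w=(v_0/p^2)^{1/3}$. The
third term equals $\mu Pw^2=\mu v_0T/w$. If $w<1$ it is dominated by the second
term, and if $w>T/2$ by a constant times the fourth. Otherwise let
$W=\lfloor w\rfloor$ and use the oracle of Step~3. Starting at round $1$, form
$\lfloor T/(2W)\rfloor\ge T/(4W)$ consecutive windows of length $2W$. At position
$r=0,\dots,2W-1$ of window $l$, set
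\[
\vartheta_t=\vartheta^{(l)}\min\{r,2W-r\},
\]
and set $\vartheta_t=0$ after the last window. The $\vartheta^{(l)}$ are
independent, with the prior of Lemma~\ref{lem:vt} on $[-p,p]$. Then $x_1^*=0$ and
$P_T\le P$. Conditionally on the other windows, Lemma~\ref{lem:vt} bounds the mean
square error at position $r$ below by
\[
\frac{\min\{r,2W-r\}^2}{2W^3/v_0+\pi^2/p^2}\ge\frac{p^2}{12}\min\{r,2W-r\}^2 .
\]
Summing over positions and windows gives regret at least
$\mu PW^2/288\ge\mu Pw^2/1152$.\qed

\end{document}
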